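# A Direct Convergence Proof for Two Algorithms Computing the Proximal Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kabbadj proved that two projected ε-subgradient algorithms converge to the point
$$x^*=(\nabla h+\lambda\partial f)^{-1}(\nabla h(x)).$$
Here $f$ is proper, convex and lower semicontinuous on $\mathbb R^d$, $h$ is strictly convex and $C^1$ on an open convex set containing $\operatorname{dom}f$, and $x^*$ is assumed to exist. The selected ε-subgradients are bounded, the steps and errors satisfy $\sum\rho_n=\infty$ and $\sum\rho_n(\varepsilon_n+\rho_n)<\infty$, and $\operatorname{dom}f$ is closed for one algorithm and compact for the other. We obtain both theorems from one convexity inequality and one induction. The proof uses no quasi-Fejér lemma and no subsequence, and it gives an explicit error estimate.

**Keywords:** convex optimization, Bregman proximal point, projected ε-subgradient method

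## 1. Introduction

Let $T$ be a maximal monotone operator. Each step of the proximal point method requires solving the problem
$$(P):\qquad \text{given } x,\ \text{compute } (I+T)^{-1}(x).$$
Auslender, Bruck and Alart gave algorithms for $(P)$ under various restrictions on $T$ or its domain; see the account in [8]. For $T=\partial f$, Kabbadj [8] treated the more general problem
$$(Q):\qquad \text{given } x,\ \text{compute } x^*=(\nabla h+\lambda\partial f)^{-1}(\nabla h(x)).$$
That paper proves the convergence of an algorithm $A_1(h)$ when $\operatorname{dom}f$ is compact [8, Theorem 2.3], and of a normalized algorithm $A_2(h)$ when it is closed [8, Theorem 3.1].

The shortest earlier argument we know for such step sizes is the quasi-Fejér argument. It is used in [8] and, in related settings, by Correa and Lemaréchal [4] and by Alber, Iusem and Solodov [2]; see also [1, Section 4.1]. After a one-step estimate of $\|x_{n+1}-x^*\|^2$, it has five stages:

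1. Show that the iterates are bounded.
2. Deduce that the directions are bounded, so that the normalized steps still have an infinite sum.
3. Sum the estimate to find a subsequence along which an optimality gap tends to zero.
4. Extract a convergent subsequence and identify its limit.
5. Pass to the whole sequence by the quasi-Fejér lemma.

We keep the one-step estimate and replace these five stages by an inequality about $h$ (Lemma 2.1) and an induction.

Both tools have classical origins. The lemma adapts the device, due to Shor and Polyak [9, 11], of inscribing a ball in a sublevel set; a close version is [3, Lemma 10]. The recursion with a maximum comes from Dvoretzky's work on stochastic approximation [6], and we iterate it as Derman and Sacks do [5]. Related arguments, in which the iterates enter a neighbourhood of the solution and stay there, appear in [3, Theorem 9] and [7] for exact subgradients of finite convex functions. In $(Q)$, the function $f$ may be infinite on part of every ball around $x^*$, and $\varepsilon_n$ need not tend to zero. We therefore inscribe the ball for the smooth term alone, with enough slack to absorb the subgradients of $f$, and carry the errors through the recursion.

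The standing assumptions are those of [8]:

(i) $f:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous.

(ii) $h$ is strictly convex and continuously differentiable on an open convex set $S\subset\mathbb R^d$.

(iii) $S$ contains $C:=\operatorname{dom}f$.

(iv) $x\in S$ and $\lambda>0$ are fixed, and $(Q)$ has a solution $x^*$. That is,
$$v^*:=\lambda^{-1}\big(\nabla h(x)-\nabla h(x^*)\big)\in\partial f(x^*).$$
In particular, $x^*\in C$.

We use the following notation.

(a) $v\in\partial_\varepsilon f(y)$ means that $f(z)\ge f(y)+\langle v,z-y\rangle-\varepsilon$ for all $z$.

(b) $P(w)$ is the point of $C$ nearest to $w$. Since $C$ is convex, $\|P(w)-z\|\le\|w-z\|$ for all $z\in C$ whenever $P(w)$ exists.

## 2. Study of the normalized algorithm

We begin with $A_2(h)$, since the result for $A_1(h)$ follows from it.

> **Algorithm $A_2(h)$.** Fix $x_0\in C$ and $r>0$. For $n=0,1,2,\dots$:
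>
> 1. Choose $\rho_n\ge0$, $\varepsilon_n>0$ and $v_n\in\partial_{\varepsilon_n}f(x_n)$.
> 2. Set $u_n=\lambda^{-1}\big(\nabla h(x_n)-\nabla h(x)\big)+v_n$.
> 3. Set $x_{n+1}=P\Big(x_n-\dfrac{\rho_n}{\|u_n\|+r}\,u_n\Big)$.

A vector $v_n$ is always available, because under (i) the set $\partial_\varepsilon f(y)$ is nonempty for $y\in C$ and $\varepsilon>0$ [10, Section 23]. The projections exist when $C$ is closed, and we make no other use of closedness in this section.

For $y\in S$, put
$$g(y):=\lambda^{-1}\big(h(y)-h(x^*)-\langle\nabla h(x^*),y-x^*\rangle\big).$$
By (ii), $g$ is convex and differentiable, vanishes at $x^*$, and is positive elsewhere. The definitions give
$$u_n=\nabla g(x_n)+(v_n-v^*).\tag{1}$$

**Lemma 2.1.** *Let $B>0$, and let $\delta>0$ be such that $S$ contains the closed ball of centre $x^*$ and radius $\delta$. Let $m$ and $M$ be the minimum and maximum of $g$ on the boundary of this ball, and put $\eta:=\delta m/(M+\delta B)$. Then $\eta>0$, and*
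$$\langle\nabla g(y),y-x^*\rangle\ge\eta\big(\|\nabla g(y)\|+B\big)\qquad\text{for all } y\in S \text{ with } \|y-x^*\|\ge\delta.$$

*Proof.* Since $0<m\le M$, we have $0<\eta<\delta$. Take a unit vector $e$ with $\langle\nabla g(y),e\rangle=\|\nabla g(y)\|$. Convexity along rays from $x^*$, with $g(x^*)=0$, gives $g(y)\ge m$ and $g(x^*+\eta e)\le\eta M/\delta$. By the gradient inequality at $y$,
$$\langle\nabla g(y),\,y-x^*-\eta e\rangle\ge g(y)-g(x^*+\eta e)\ge m-\eta M/\delta=\eta B.\qquad\square$$

**Theorem 2.2.** *Let $\{x_n\}$ be generated by $A_2(h)$. Assume that*

*i. $\sum\rho_n=+\infty$ and $\sum\rho_n(\varepsilon_n+\rho_n)<+\infty$;*

*ii. $\{v_n\}$ is bounded.*

*Then $x_n\to x^*$.*

*Proof.* Put $a_n:=\|x_n-x^*\|^2$ and $c_n:=\rho_n^2+2\rho_n\varepsilon_n/r$, so that $\sum c_n<\infty$. The subgradient inequalities for $v_n$ and $v^*$ give
$$\langle v_n,x_n-x^*\rangle+\varepsilon_n\ge f(x_n)-f(x^*)\ge\langle v^*,x_n-x^*\rangle.$$
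By (1), it follows that $\langle u_n,x_n-x^*\rangle\ge\langle\nabla g(x_n),x_n-x^*\rangle-\varepsilon_n$. Applying (b) with $z=x^*$ and expanding the square, we get
$$a_{n+1}\le a_n-2\rho_n\,\frac{\langle\nabla g(x_n),x_n-x^*\rangle}{\|u_n\|+r}+c_n.\tag{2}$$

Take $\delta$ and $\eta$ as in Lemma 2.1, with $B:=r+\sup_n\|v_n-v^*\|$. The fraction in (2) is nonnegative, since its numerator is at least $g(x_n)$. Its denominator is at most $\|\nabla g(x_n)\|+B$ by (1), so the fraction is at least $\eta$ when $a_n\ge\delta^2$. Hence, for every $n$,
$$a_{n+1}\le\max\{\delta^2,\ a_n-2\eta\rho_n\}+c_n.\tag{3}$$

Fix $N$. Since $\rho_k,c_k\ge0$, induction on $n\ge N$ turns (3) into
$$a_n\le\max\Big\{\delta^2,\ a_N-2\eta\sum_{k=N}^{n-1}\rho_k\Big\}+\sum_{k=N}^{n-1}c_k.\tag{4}$$
As $\sum\rho_k=\infty$, the maximum equals $\delta^2$ for all large $n$. Thus $\limsup a_n\le\delta^2+\sum_{k\ge N}c_k$. Letting $N\to\infty$ and $\delta\to0$ gives $a_n\to0$. $\square$

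This proves [8, Theorem 3.1] in full. The same inequality (4) tells us when a prescribed accuracy is reached, without strong convexity of $h$.

**Proposition 2.3.** *Assume the hypotheses of Theorem 2.2, and take $c_k$, $\delta$ and $\eta$ as in its proof. Then $\|x_n-x^*\|\le\sqrt2\,\delta$ whenever the indices $n\ge N$ satisfy*
$$\sum_{k=N}^{\infty}c_k\le\delta^2\qquad\text{and}\qquad 2\eta\sum_{k=N}^{n-1}\rho_k\ge\|x_0-x^*\|^2+\sum_{k=0}^{N-1}c_k.$$

*Proof.* By (2), $a_N\le a_0+\sum_{k<N}c_k$. So the maximum in (4) equals $\delta^2$, and the last sum in (4) is at most $\delta^2$. $\square$

**Remark 2.4.** In Theorem 2.2, the condition $\sum\rho_n(\varepsilon_n+\rho_n)<\infty$ may be replaced by $\rho_n\to0$ and $\varepsilon_n\to0$. In that case $c_n\le\min\{\delta^2,\eta\rho_n\}$ for large $n$, so (3) gives
$$a_{n+1}\le\max\{2\delta^2,\ a_n-\eta\rho_n\}.$$
The same induction then yields $\limsup a_n\le2\delta^2$ for every small $\delta>0$.

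## 3. Study of the unnormalized algorithm

> **Algorithm $A_1(h)$.** Fix $x_0\in C$. For $n=0,1,2,\dots$:
>
> 1. Choose $\rho_n$, $\varepsilon_n$ and $v_n$, and form $u_n$, as in $A_2(h)$.
> 2. Set $x_{n+1}=P(x_n-\rho_nu_n)$.

As in Section 2, the iterates exist when $C$ is closed. The next statement is [8, Theorem 2.3].

**Theorem 3.1.** *Let $\{x_n\}$ be generated by $A_1(h)$. Assume that*

*i. $\sum\rho_n=+\infty$ and $\sum\rho_n(\varepsilon_n+\rho_n)<+\infty$;*

*ii. $\{v_n\}$ is bounded;*

*iii. $C$ is compact.*

*Then $x_n\to x^*$.*

*Proof.* The continuous map $\nabla h$ is bounded on $C$, so $U:=\sup_n\|u_n\|$ is finite. The sequence $\{x_n\}$ is also generated by $A_2(h)$, with $r=1$ and steps $\rho_n':=\rho_n(\|u_n\|+1)$. Since $\rho_n\le\rho_n'\le(U+1)\rho_n$, these steps satisfy i, and Theorem 2.2 applies. $\square$

## 4. Conclusion

Under assumptions (i)–(iv), with bounded $\{v_n\}$ and the step conditions of [8], both convergence theorems of that paper follow from the recursion (3).

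(i) For $A_2(h)$, the proof needs no preliminary bound on $\{x_n\}$ or $\{u_n\}$, no cluster point and no convergence lemma for sequences. Closedness of $\operatorname{dom}f$ serves only to define the iterates.

(ii) When $\operatorname{dom}f$ is compact, $A_1(h)$ is $A_2(h)$ with rescaled steps, so it needs no separate analysis.

(iii) The argument gives an error estimate for $A_2(h)$ under strict convexity of $h$ alone. The rates stated in [8, Propositions 2.4 and 3.2], for strongly convex $h$ and particular steps, are separate results and are not reproved here.
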